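# An Exact Integral Test for Nussbaum-Gain Control of Fractional-Order Interconnected Systems with Unknown Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when Nussbaum-gain adaptation regulates Caputo strict-feedback interconnected systems under local state feedback. The orders lie in $(0,1]$ and may be unknown and incommensurate. The control directions may be unknown and nonidentical. The nonlinearities obey a known growth envelope up to an unknown factor. We construct a decentralized, time-invariant, finite-dimensional controller whose gains adapt at a rate comparable to $\phi(|z|)$ for small errors $z$, where $\phi$ is convex and vanishes only at zero. Suppose that there are no disturbances and that the smallest order is $\alpha<1$. Then the controller keeps all signals bounded and drives every initial state to zero if and only if $\int_0^1\phi(r)r^{-1-1/\alpha}dr<\infty$. In particular, quadratic adaptation works exactly when $\alpha>1/2$. A dead-zone version gives global practical tracking under bounded disturbances. Replacing the update law by one of fractional order cannot guarantee regulation for this class, which includes time-varying plants. For such laws, with nonnegative adaptation rate and constant control coefficient, we also characterize the functions for which the Nussbaum boundedness lemma holds.

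## I. Introduction

A decentralized controller must act on an interconnected system using local measurements only. The task is harder when the signs of the control coefficients are unknown, because a local controller cannot tell in advance whether its feedback is negative or positive.

For integer-order systems, Nussbaum [2] and Willems and Byrnes [3] resolved the sign problem with an oscillating gain. The prototype is $u=\mathcal N(\delta)y$, $\dot\delta=y^2$. The method was extended to strict-feedback systems in [4], to interconnected systems in [5], and to time-varying coefficients in [6], [7]. Funnel control [8] is an alternative based on time-varying feedback.

For fractional-order systems, adaptive backstepping has been studied in [9]–[11], and a fractional-order Nussbaum gain was proposed in [12]. The closest work is that of Liang, Zheng and Ahn [1]. They considered interconnected systems with one common order and identical unknown directions, stated a fractional-order Nussbaum lemma, and based a fuzzy controller on it.

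However, that lemma does not hold on an infinite time interval (Remark 2). Moreover, the resulting controller can produce unbounded signals even for a single undisturbed fractional integrator (Section VI-B). The cause of this second failure is memory. A Caputo system forgets its initial state only at the rate $t^{-\alpha}$; see [13]. An update law that accumulates this tail can push the gain through every destabilizing interval of the Nussbaum function. To the best of our knowledge, it has not been determined which update laws avoid this effect, or whether it is the only obstruction.

The contributions of this paper are as follows.

1. For the plants of Section II-B with smallest order $\alpha<1$ and no disturbances, the controller of Section IV achieves global regulation if and only if
$$\int_0^1\frac{\phi(r)}{r^{1+1/\alpha}}\,dr<\infty. \tag{1}$$
The necessity part holds for any choice of Nussbaum functions (Theorem 3 and Corollary 1).

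2. The sufficiency part covers arbitrary relative degrees, unknown incommensurate orders, and nonidentical unknown directions. It needs a growth envelope but no approximator. One explicit smooth controller serves all orders in $(0,1]$ and all polynomial envelopes.

3. For nonnegative fractional-order update laws and constant control coefficients, we find the exact class of functions for which the Nussbaum lemma is true (Theorem 2). It contains $e^{\delta^2}\sin(\pi\delta/2)$ but not $\delta^2\sin(\pi\delta/2)$.

We borrow the convexity calculation for nonlocal derivatives from the energy method in [14], the filters from dynamic surface control [15], and the dead zone from $\lambda$-tracking [16].

Section II gives the preliminaries and the problem. Section III develops the Nussbaum function technique. Sections IV and V contain the controller and its analysis. Section VI treats two examples, and Section VII concludes.

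## II. Preliminaries and Problem Formulation

### A. Preliminaries

For $0<\alpha\le1$, let $I^\alpha v=(t^{\alpha-1}/\Gamma(\alpha))*v$, where $*$ is convolution on $[0,\infty)$. We write $\mathcal D^\alpha x=v$ when $v$ is continuous and $x=x(0)+I^\alpha v$. For $\alpha<1$, put $\omega(t)=t^{-\alpha}/\Gamma(1-\alpha)$. Then $\omega(t)\le t^{-\alpha}$ and $\int_0^1\omega\le2$. Also, $\mathcal D^\alpha x=\omega*\dot x$ for locally Lipschitz $x$.

Let $E_\alpha$ and $E_{\alpha,\alpha}$ be the Mittag-Leffler functions, and put $e_\alpha(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$.

***Lemma 1 [17]:*** The kernel $e_\alpha$ is positive, nonincreasing, and at most $t^{\alpha-1}/\Gamma(\alpha)$. Its tail is $\int_t^\infty e_\alpha=E_\alpha(-t^\alpha)$. This tail equals $1$ at $t=0$ and, for $\alpha<1$, lies between two positive multiples of $(1+t)^{-\alpha}$. For continuous $v$, the equation $\mathcal D^\alpha x+x=v$ is equivalent to
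$$x=x(0)E_\alpha(-t^\alpha)+e_\alpha*v. \tag{2}$$

Consequently, a solution of $\mathcal D^\alpha y=a(t)y$ with continuous $a$ and $y(0)>0$ stays positive. Indeed, on a finite interval we may rescale time so that $|a|\le1$. Iterating (2) with $v=(1+a)y$ then gives a series of nonnegative terms whose first term is positive.

***Lemma 2 (cf. [14]):*** Let $\alpha<1$, let $H\in C^1(\mathbb R)$ be convex, and suppose that $\mathcal D^\alpha z$ exists. Put $z_0=z(0)$. Then
$$H(z)-H(z_0)\le I^\alpha[H'(z)\mathcal D^\alpha z]. \tag{3}$$
If also $H\ge0$, then
$$\int_0^tH'(z)\mathcal D^\alpha z\,ds\ge\int_0^t\omega\,[H'(z)(z-z_0)-H(z)]\,ds. \tag{4}$$

***Proof:*** See Appendix A.

***Definition 1:*** A continuous function $\mathcal N$ is a Nussbaum function if, for both signs, $\limsup_{R\to\infty}R^{-1}\int_0^R\pm\mathcal N(r)\,dr=+\infty$.

### B. Problem formulation

Consider $N$ subsystems
$$\mathcal D^{\alpha_{i,j}}x_{i,j}=g_{i,j}(t,x)\,x_{i,j+1}+f_{i,j}(t,x),\qquad j=1,\dots,n_i, \tag{5}$$
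with inputs $x_{i,n_i+1}=u_i$ and outputs $y_i=x_{i,1}$. The orders $\alpha_{i,j}\in(0,1]$ are unknown. The functions $g_{i,j}$ and $f_{i,j}$ are unknown, continuous, and locally Lipschitz in the full state $x$. Controller $i$ measures only $x_{i,1},\dots,x_{i,n_i}$ and its reference $y_{ri}$. Put
$$X_j=\max\{|x_{k,l}|:1\le k\le N,\ l\le\min(j,n_k)\}.$$

***Assumption 1:*** Each $g_{i,j}$ takes values in an unknown compact interval that does not contain zero.

***Assumption 2:*** There are a known nondecreasing function $\psi\ge1$, an unknown constant $c_0$, and an unknown bounded continuous function $w\ge0$ such that
$$|f_{i,j}(t,x)|\le c_0\,\psi(X_j)\,(X_j+w(t)). \tag{6}$$

***Assumption 3:*** The references satisfy $|y_{ri}|+|\mathcal D^{\alpha_{i,1}}y_{ri}|\le w$.

***Remark 1:*** Unlike [1], we allow different signs, different orders, and interactions through states other than the outputs. On the other hand, (6) requires an envelope for the local nonlinearities as well as for the interactions. In [1], the former are handled by fuzzy approximation on compact sets.

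When $w=0$, the aim is *regulation*: all closed-loop signals are bounded and $x(t)\to0$. For general $w$, the aim is boundedness and tracking to a prescribed accuracy.

The closed loops below are Volterra equations with locally Lipschitz nonlinearities. Each has a unique maximal solution, which is global if it is bounded [18].

### C. A norm associated with the update law

Fix a convex, globally Lipschitz function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and $\phi\not\equiv0$. For signals on $[0,T]$, or on $[0,\infty)$ when $T=\infty$, define the Orlicz-type norm
$$\|v\|=\inf\Big\{\lambda>0:\ \sup|v|\le\lambda,\ \int_0^T\phi(|v|/\lambda)\,dt\le1\Big\}.$$
It is monotone in $|v|$ and has the following properties, with constants independent of $T$.

- **(P1)** If $R\ge1$, $|v|\le R$, and $\int\phi(|v|)\le R$, then $\|v\|\le R$.
- **(P2)** $\|v\|\le C(\sup|v|+\int|v|)$.
- **(P3)** If $\int|K(t,s)|\,ds\le c$ and $\int|K(t,s)|\,dt\le c$, then $\|\int K(\cdot,s)v(s)\,ds\|\le c\|v\|$. In particular, $\|k*v\|\le\|k\|_{L^1}\|v\|$.

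These follow from convexity, the Lipschitz bound, and Jensen's inequality, respectively.

***Lemma 3:*** Let $0<\alpha\le1$, suppose that $\mathcal D^\alpha z$ exists, and extend $z$ by $z(0)$ to negative times. Then
$$\|z-z(\cdot-s)\|\le Cs^\alpha(\|z\|+\|\mathcal D^\alpha z\|),\qquad0<s\le1. \tag{7}$$
If $\tau\in C^1$ and $\tau(0)=0$, then
$$\|\mathcal D^\alpha\tau\|\le C(\|\tau\|+\|\dot\tau\|). \tag{8}$$
The constant $C$ depends only on $\alpha$ and $\phi$.

***Proof:*** Extend $e_\alpha$ by zero to negative times. By (2),
$$z-z(\cdot-s)=-z(0)\,e_\alpha*1_{[0,s]}+(e_\alpha-e_\alpha(\cdot-s))*(z+\mathcal D^\alpha z).$$
The function $e_\alpha*1_{[0,s]}$ has supremum at most $Cs^\alpha$ and integral $s$. By monotonicity, $\|e_\alpha-e_\alpha(\cdot-s)\|_{L^1}=2\int_0^se_\alpha\le Cs^\alpha$. Now (P2) and (P3) give (7).

For (8), we may assume $\alpha<1$. Put $\omega_1=\min(\omega,\omega(1))$. Integration by parts gives
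$$\mathcal D^\alpha\tau=(\omega-\omega_1)*\dot\tau+\omega(1)\tau+\omega_1'*\tau,$$
and both kernels are integrable. ∎

## III. Fractional-Order Nussbaum Function Technique

### A. Integer-order update laws

The first result reduces a fractional-order loop to an ordinary Nussbaum inequality with an explicit memory term.

***Theorem 1:*** Let $\Phi(0)=0$, and let $\Phi(r)/r$ be continuous and nondecreasing on $(0,\infty)$, with limit $0$ at $0$. Let $g$, $F$, and $\mathcal N$ be continuous, let $0<\alpha\le1$, and suppose that
$$\mathcal D^\alpha z=g(t)\mathcal N(\delta)z+F(t),\qquad\dot\delta=\Phi(|z|).$$
Then, for every $\mu>0$,
$$\int_0^tg\,\mathcal N(\delta)\dot\delta\,ds\ge-W(t)-(1+\mu)\big(\delta(t)-\delta(0)\big)-\mu\int_0^t\Phi(|F|/\mu)\,ds, \tag{9}$$
where
$$W(t)=2\Phi(|z(0)|)+\int_1^{\max(t,1)}\Phi(|z(0)|s^{-\alpha})\,ds.$$

***Proof:*** See Appendix A.

For every $\eta>0$, a change of variable gives
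$$\int_1^\infty\Phi(\eta s^{-\alpha})\,ds=\frac{\eta^{1/\alpha}}{\alpha}\int_0^\eta\frac{\Phi(r)}{r^{1+1/\alpha}}\,dr. \tag{10}$$
Thus $W$ is bounded whenever $\Phi$ passes the test (1).

***Remark 2:*** Theorem 1 of [1] asserts that $V\ge0$ and
$$\mathcal D^\alpha V\le-\lambda V+(g\mathcal N(\delta)+1)\dot\delta+\zeta$$
imply boundedness of $\delta$, where $\lambda,\zeta>0$ and $\mathcal N(\delta)=e^{\delta^2}\sin(\pi\delta/2)$. On $[0,\infty)$ this fails: take $V=0$, $g=1$, and $\dot\delta=\zeta e^{-\delta^2}$. Psillakis [19] identified the analogous gap for integer-order systems.

The next lemma is the usual estimate for rapidly growing Nussbaum functions; compare [6].

***Lemma 4:*** Let $\mathcal N(r)=h(r)\sin(\pi r/2)$, where $h>0$ is smooth and increasing and $h'/h\to\infty$. Let $g$ be continuous with $0<g^-\le|g|\le g^+$. Let $R$ be sufficiently large, depending only on $h$ and $g^\pm$. If a nondecreasing $C^1$ function $\delta$ satisfies $0\le\delta(0)\le R/4$ and $\delta(T)=R$, then for some $t\le T$,
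$$\int_0^tg\,\mathcal N(\delta)\dot\delta\,ds\le-h(R-6).$$

***Proof:*** Choose an even integer $m\in[R-6,R-2]$ such that $\operatorname{sgn}(g)\mathcal N\le0$ on $[m,m+2]$. When $\delta(t)=m+2$, the integral is at most
$$g^+\int_0^mh-\frac2\pi g^-h(m+1).$$
Since $h'/h\to\infty$, we have $\int_0^mh=o(h(m))$ and $h(m+1)/h(m)\to\infty$. ∎

### B. Fractional-order update laws

One may instead give $\delta$ the order of the plant. The corresponding Nussbaum lemma has an exact form.

***Theorem 2:*** Let $0<\alpha<1$, and let $\mathcal N$ be continuous on $[0,\infty)$. The following statements are equivalent.

1. For all constants $g\ne0$ and $c$, every pair $(V,\delta)$ on $[0,t_f)$, $t_f\le\infty$, is bounded if it satisfies
$$V\ge0,\quad\delta(0)=0,\quad\mathcal D^\alpha\delta\ge0,\quad\mathcal D^\alpha V\le(g\mathcal N(\delta)+c)\,\mathcal D^\alpha\delta. \tag{11}$$
2. For both signs,
$$\limsup_{R\to\infty}\frac1R\int_0^R\min_{s\in[r,R]}\big(\pm\mathcal N(s)\big)\,dr=+\infty. \tag{12}$$

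***Proof:*** See Appendix B.

***Remark 3:*** Condition (12) does not depend on $\alpha$ and is strictly stronger than Definition 1. The function $e^{r^2}\sin(\pi r/2)$ satisfies it, as one sees by taking odd integers $R$. For $r^2\sin(\pi r/2)$, the integral in (12) is at most $4R^2-(R-4)^3$ when $R\ge4$, so the condition fails.

Even a function satisfying (12) does not ensure convergence. This is related to the failure of the fractional Barbalat lemma [20].

***Proposition 1:*** Let $\alpha,\beta\in(0,1)$ and $\delta(0)\ge0$. Let $\mathcal N$ and $\Phi\ge0$ be locally Lipschitz, with $\Phi(r)/r$ nondecreasing. There are a bounded continuous function $a$ and an initial state such that the solution of
$$\mathcal D^\alpha y=a(t)y+\mathcal N(\delta)y,\qquad\mathcal D^\beta\delta=\Phi(|y|)$$
is unbounded or has $y(t)\not\to0$.

***Proof:*** See Appendix C.

## IV. Decentralized Adaptive Controller Design

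Write $a\prec b$ if $a(cr)^M/b(r)\to0$ as $r\to\infty$ for all $c,M>0$. Put $h_0(r)=q_0(r)=1+r$. For $j\ge1$, choose smooth, increasing, convex functions $h_j,p_j,q_j\ge1$ on $[0,\infty)$ such that
$$h_j'/h_j\to\infty,\qquad q_{j-1}+\psi(h_{j-1}^2)\prec h_j,\qquad h_j+h_j'\prec p_j\prec q_j. \tag{13}$$

Such functions exist for every $\psi$. Indeed, given a nondecreasing $a\ge1$, take $\log b$ to be a smooth, increasing, convex majorant of $r^2+r\log a(r^2)$. Then $a\prec b$ and $b'/b\to\infty$. If $\psi$ is a polynomial, even of unknown degree, one may use
$$h_j(r)=e^{r^{3j-1}},\qquad p_j(r)=e^{r^{3j}},\qquad q_j(r)=e^{r^{3j+1}}. \tag{14}$$

All subsystems use the same functions
$$\mathcal N_j(r)=h_j(r)\sin(\pi r/2),\qquad\Phi_j(r)=\phi(r)p_j(r).$$
With $\tau_{i,0}=y_{ri}$, the errors and update laws are
$$z_{i,j}=x_{i,j}-\tau_{i,j-1},\qquad\dot\delta_{i,j}=\Phi_j(|z_{i,j}|),\qquad\delta_{i,j}(0)\ge0. \tag{15}$$

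***Step $j$*** $(1\le j<n_i)$: The virtual control is
$$\tau_{i,j}=\mathcal N_j(\delta_{i,j})\hat z_{i,j},\qquad\dot{\hat z}_{i,j}=q_j(\delta_{i,j})(z_{i,j}-\hat z_{i,j}),\qquad\hat z_{i,j}(0)=0. \tag{16}$$
The filter makes $\tau_{i,j}$ continuously differentiable, so it has a Caputo derivative of every order in $(0,1]$.

***Step $n_i$:*** No filter is needed. Set $\hat z_{i,n_i}=z_{i,n_i}$ and
$$u_i=\tau_{i,n_i}=\mathcal N_{n_i}(\delta_{i,n_i})z_{i,n_i}. \tag{17}$$

With the convention $z_{i,n_i+1}=0$, the errors satisfy
$$\mathcal D^{\alpha_{i,j}}z_{i,j}=g_{i,j}\mathcal N_j(\delta_{i,j})z_{i,j}+F_{i,j}, \tag{18}$$
where
$$F_{i,j}=g_{i,j}\mathcal N_j(\delta_{i,j})(\hat z_{i,j}-z_{i,j})+G_{i,j},\qquad G_{i,j}=g_{i,j}z_{i,j+1}+f_{i,j}-\mathcal D^{\alpha_{i,j}}\tau_{i,j-1}.$$
The controller itself contains no fractional operator.

## V. Stability Analysis

***Theorem 3:*** Consider the system (5) under Assumptions 1–3 with the controller (15)–(17). Let $\alpha=\min_{i,j}\alpha_{i,j}$.

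1. Suppose that (1) holds and that $\|w\|<\infty$ on $[0,\infty)$. Then, for every initial state, the solution is global and bounded, every $\delta_{i,j}$ converges, and $\phi(|z_{i,j}(t)|)\to0$. In particular:
   - If $w=0$ and $\phi>0$ on $(0,\infty)$, then $x(t)\to0$ and $u(t)\to0$.
   - If $\phi(r)=\max(r-\epsilon,0)$ with $\epsilon>0$, then both hypotheses hold for all orders and all bounded $w$, and $\limsup_{t\to\infty}|y_i-y_{ri}|\le\epsilon$.
2. Suppose that $\alpha<1$, $w=0$, and (1) fails. Then the closed-loop solution is unbounded whenever $x_{i,j}(0)\ne0$ for some state of order $\alpha$.

***Proof:*** Parts 1–5 prove the first statement. Fix the plant and the initial state. Take $R$ large, with $|z_{i,j}(0)|<R/4$ and $\delta_{i,j}(0)<R/4$. Consider any interval $[0,T]$ on which the solution exists and
$$|z_{i,j}|\le R,\qquad\delta_{i,j}\le R\qquad\text{for all }i,j. \tag{19}$$
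We show that these inequalities are strict. The constants $C$ and the required size of $R$ do not depend on $T$, and $C$ does not depend on $R$. The functions $h_j,h_j',p_j,q_j$ are evaluated at $R$ when no argument is shown.

**Part 1: Norm bounds.** Since $\int_0^T\phi(|z_{i,j}|)\le\delta_{i,j}(T)\le R$, (P1) gives $\|z_{i,j}\|\le R$. The filter in (16) has the kernel
$$K(t,s)=q_j(\delta_{i,j}(s))\exp\Big(-\int_s^tq_j(\delta_{i,j}(r))\,dr\Big),\qquad s\le t.$$
Its integral in $s$ is at most $1$. So is its integral in $t$, because $q_j(\delta_{i,j}(t))$ is nondecreasing. By (P3),
$$\|\hat z_{i,j}\|\le R,\qquad\|\tau_{i,j}\|\le Rh_j.$$
For $j<n_i$, differentiation of (16) and condition (13) give
$$\|\dot\tau_{i,j}\|\le CR^2(h_j+h_j')p_j+2Rh_jq_j\le q_j^2.$$

From $x_{k,l}=z_{k,l}+\tau_{k,l-1}$ we obtain $\|X_1\|\le CR$ and $\|X_j\|\le CRh_{j-1}$ for $j\ge2$. In both cases $\|X_j\|\le h_{j-1}^2$. Assumptions 1–3, (8), and (13) now imply
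$$\|G_{i,j}\|\le C\big(R+\psi(h_{j-1}^2)h_{j-1}^2+q_{j-1}^2\big)\le h_j(R/2). \tag{20}$$

Fix $i,j$, drop these indices from the signals, and put $\sigma=\alpha_{i,j}$. By (18) and (20), $\|\mathcal D^\sigma z\|\le CRh_j$. Hence (7) yields
$$\|z-z(\cdot-s)\|\le h_j^2s^\sigma,\qquad0<s\le1. \tag{21}$$

**Part 2: The error cannot reach $R$.** Suppose that $|z(t)|=R$, and put $s_0=h_j^{-2/\sigma}$. By (21), $|z|\ge R-1$ on $[t-s_0,t]$. This interval lies in $[0,T]$, because $|z(0)|<R/4$. Since $h_j\prec p_j$ and $\phi(R-1)\to\infty$,
$$\delta(t)\ge s_0\,\phi(R-1)\,p_j(R-1)>R.$$
This contradicts (19).

**Part 3: The filter error.** Suppose now that $\delta(T)=R$. We claim that
$$\|\mathcal N_j(\delta)(\hat z-z)\|\le3Rh_j(R/2). \tag{22}$$
For $j=n_i$ the left side is zero, so let $j<n_i$. Let $t_1$ and $t_2$ be the first times at which $\delta=R/4$ and $\delta=R/2$. The interval $[0,t_2]$ contributes at most $2Rh_j(R/2)$ to (22). Also $\dot\delta\le CRp_j$, so $t_2-t_1\ge1/(Cp_j)$.

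Put $\rho=1/q_j(R/4)$ and $\bar z(t)=\rho^{-1}\int_0^\rho z(t-s)\,ds$. By (21) and Jensen's inequality,
$$\|z-\bar z\|\le h_j^2\rho^\sigma,\qquad\rho\|\dot{\bar z}\|\le h_j^2\rho^\sigma.$$
For $t\ge t_1$, the difference $\xi=\hat z-\bar z$ satisfies
$$\xi(t)=\xi(t_1)e^{-\int_{t_1}^tq_j(\delta)}+\int_{t_1}^tK(t,s)\Big[z-\bar z-\frac{\dot{\bar z}}{q_j(\delta)}\Big](s)\,ds.$$
Here $q_j(\delta)\ge1/\rho$, so the integral has norm at most $2h_j^2\rho^\sigma$. For $t\ge t_2$, the first term has modulus at most
$$2Re^{-(t_2-t_1)/\rho}e^{-(t-t_2)}\le CRp_j\rho\,e^{-(t-t_2)}.$$
By (P2), the contribution of $[t_2,T]$ to (22) is therefore at most
$$h_j\big(3h_j^2\rho^\sigma+CRp_j\rho\big).$$
This tends to zero as $R\to\infty$, because $h_j\prec p_j\prec q_j$. Thus (22) holds.

**Part 4: The gain cannot reach $R$.** Continue to suppose that $\delta(T)=R$. By (20) and (22), $\|F\|<\mu:=CRh_j(R/2)$. Hence $|F|/\mu\le1$ and
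$$\int_0^T\Phi_j(|F|/\mu)\le p_j(1).$$
Condition (1) and convexity imply $\phi(r)/r\to0$ as $r\to0$, so Theorem 1 applies to (18). Since $\sigma\ge\alpha$, (1) and (10) bound its memory term by a constant independent of $R$ and $T$. Thus
$$\int_0^tg\,\mathcal N_j(\delta)\dot\delta\,ds\ge-CR^2h_j(R/2)\qquad\text{for all }t\le T.$$
Lemma 4 then gives $h_j(R-6)\le CR^2h_j(R/2)$. But $h_j'/h_j\to\infty$ implies $h_j(R-6)\ge e^{R/2-6}h_j(R/2)$ for large $R$. This is a contradiction.

**Part 5: Convergence.** Fix one sufficiently large $R$. By Parts 2 and 4, there is no first time at which equality holds in (19). All signals are therefore bounded, and the solution is global. The monotone gains converge, so each $\phi(|z_{i,j}|)$ is integrable. It is uniformly continuous by (21), and hence tends to zero.

If $w=0$ and $\phi>0$ on $(0,\infty)$, then every $z_{i,j}\to0$. The filter rates are at least $1$, so $\hat z_{i,j}\to0$, and then $x\to0$ and $u\to0$. If $\phi$ vanishes on $[0,\epsilon]$, then (1) holds and every bounded signal has finite norm. This gives the tracking statement.

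**Part 6: Necessity.** Let $w=0$, and suppose that the solution is bounded, hence global. Take $T=\infty$. As in Part 1, (P1) and (P3) show that all $z_{i,j}$ and $\hat z_{i,j}$ have finite norm. The gains are bounded, so $x$ and $u$ have finite norm. By (5) and (6), so does every $\mathcal D^{\alpha_{i,j}}x_{i,j}$.

Apply (2) to a state of order $\alpha$ with nonzero initial value. It shows that $E_\alpha(-t^\alpha)$ has finite norm. By Lemma 1, $\int_1^\infty\phi(\eta t^{-\alpha})\,dt<\infty$ for some $\eta>0$. By (10), this implies (1). ∎

***Corollary 1:*** Fix $\alpha\in(0,1)$ and $\beta\in(0,1]$, and let $\phi>0$ on $(0,\infty)$. Replace $\dot\delta_{i,j}$ in (15) by $\mathcal D^\beta\delta_{i,j}$. Consider all plants satisfying Assumptions 1–3 with $w=0$ and orders in $[\alpha,1]$. The controller regulates all of them from every initial state if and only if $\beta=1$ and (1) holds. The "only if" part remains true for arbitrary locally Lipschitz functions $\mathcal N_j$.

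***Proof:*** For $\beta=1$, use Theorem 3, noting that Part 6 uses only continuity of $\mathcal N_j$. For $\beta<1$, apply Proposition 1 to the case $N=n_1=1$. ∎

***Remark 4:*** If $\phi(r)$ is comparable to $r^\gamma$ near zero, then (1) means $\gamma\alpha>1$. No power law therefore serves all orders. The convex function $\phi(r)=re^{-1/r}$ does. Together with (14), it gives one smooth controller for all orders in $(0,1]$, all control directions, and all polynomial envelopes $\psi$.

## VI. Examples

### A. The classical Nussbaum loop

Consider the controller of [3] applied to a fractional-order plant:
$$\mathcal D^\alpha y=ay+bu,\qquad u=\mathcal N(\delta)y,\qquad\dot\delta=y^2, \tag{23}$$
where $a$ and $b\ne0$ are constants and $0<\alpha\le1$.

***Corollary 2:*** Let $\mathcal N$ be any locally Lipschitz Nussbaum function. Every solution of (23) is global, and the following hold.

1. If $\alpha>1/2$, then $\delta$ converges and $y\to0$.
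2. If $\alpha\le1/2$ and $y(0)\ne0$, then $\delta\to\infty$. Suppose in addition that both $\mathcal N$ and $-\mathcal N$ exceed any given level on some interval in $[0,\infty)$ of a fixed length $\ell>0$. Then $y$ is unbounded as well.

***Proof:*** Theorem 1 with $\Phi(r)=r^2$ and $\mu=1$ gives
$$b\int_{\delta(0)}^{\delta(t)}\mathcal N(r)\,dr\ge-W(t)-(2+a^2)\big(\delta(t)-\delta(0)\big).$$
By Definition 1, $\delta$ is bounded on any interval on which $W$ is bounded. On finite intervals, $y$ thus solves a linear equation with a bounded coefficient, so the solution is global.

If $\alpha>1/2$, then $W$ is bounded, so $y$ and $\mathcal D^\alpha y$ lie in $L^2$. Also $e_\alpha\in L^2$. A convolution of two $L^2$ functions tends to zero, so (2) gives $y\to0$.

If $\alpha\le1/2$ and $\delta$ were bounded, then (2) would give $y(0)E_\alpha(-t^\alpha)\in L^2$. This is false for $y(0)\ne0$, so $\delta\to\infty$.

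For the last claim, we may assume $y>0$ by symmetry. Suppose that $y\le Y$. For any $L>1$, there is an interval $[t_1,t_2]$ on which $a+b\mathcal N(\delta)\ge L$ and $\delta$ increases by $\ell$. Since $\omega$ decreases and $y>0$,
$$L\int_{t_1}^{t_2}y\le\Big[\omega*(y-y(0))\Big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\omega(t_2-s)y(s)\,ds\le2Y+\int_{t_1}^{t_2}y.$$
Hence $\ell=\int_{t_1}^{t_2}y^2\le2Y^2/(L-1)$, which fails for large $L$. ∎

For $\alpha\le1/2$, the familiar choices $\delta^2\cos\delta$ and $e^{\delta^2}\sin(\pi\delta/2)$ therefore make every nonzero output unbounded, even when the plant is stable without control.

### B. The fuzzy controller of [1]

Apply the design of [1] to $\mathcal D^\alpha y=u$, with zero reference and no interactions. With identity adaptation matrix and $\theta(0)=0$, it reads
$$u=\mathcal N(\delta)\eta,\qquad\eta=cy+\theta^T\varphi(y),\qquad\dot\delta=y\eta,\qquad\mathcal D^\alpha\theta=\varphi(y)y-\rho\theta,$$
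where $c,\rho>0$ and the fuzzy basis $\varphi$ is bounded. By (4), $\int_0^t\theta^T\mathcal D^\alpha\theta\ge0$. Consequently,
$$\delta(t)-\delta(0)\ge\int_0^t(cy^2+\rho|\theta|^2)\,ds.$$
If all signals were bounded, then $y$ and $u$ would lie in $L^2$. By (2), this is impossible when $\alpha\le1/2$ and $y(0)\ne0$. Thus Theorem 2 of [1] fails for these orders.

## VII. Conclusion

For the undisturbed fractional-order interconnected systems considered here, the memory of the initial state is the only obstruction to regulation by the Nussbaum-gain controller (15)–(17), and the test (1) measures it exactly. When the test holds, the orders and control directions need not be known. The gains in (13) grow very rapidly, and no claim is made about transient size or measurement noise. Output feedback and orders above one are not treated.

## Appendix A: Proofs of Lemma 2 and Theorem 1

**Part 1: Lemma 2.** First let $z\in C^1$. Integration by parts gives
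$$\mathcal D^\alpha z(t)=\omega(t)(z(t)-z_0)+\int_0^t(z(t)-z(t-s))\,|\omega'(s)|\,ds.$$
Multiply by $H'(z(t))$, use convexity inside the integral, and compare with the same formula for $H(z)$. The result is
$$H'(z)\mathcal D^\alpha z\ge\mathcal D^\alpha H(z)+\omega\,[H'(z)(z-z_0)-H(z)+H(z_0)].$$
The bracket is nonnegative, so applying $I^\alpha$ gives (3). If $H\ge0$, then
$$\int_0^t\mathcal D^\alpha H(z)\,ds=\big(\omega*(H(z)-H(z_0))\big)(t)\ge-H(z_0)\int_0^t\omega,$$
and integration gives (4).

In general, approximate $\mathcal D^\alpha z$ in $L^\gamma(0,t)$, with $1/\alpha<\gamma<\infty$, by functions $v_n\in C_c^\infty(0,t)$. The $C^1$ functions $z_0+I^\alpha v_n$ converge uniformly to $z$, and both inequalities pass to the limit. ∎

**Part 2: Theorem 1.** Put $H(z)=\int_0^{|z|}\Phi(r)r^{-1}dr$. This function is convex and $C^1$, and $0\le H(z)\le zH'(z)=\Phi(|z|)$. Considering the larger of $|z|$ and $|v|$ shows that
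$$|H'(z)|\,|v|\le\Phi(|z|)+\Phi(|v|). \tag{24}$$

Let $\alpha<1$. The bracket in (4) is at least $-H(z_0)$, and also at least $-|H'(z)||z_0|$. Use the first bound for $s\le1$. For $s>1$, use the second bound and (24) with $v=z_0\omega(s)$. This gives
$$\int_0^tH'(z)\mathcal D^\alpha z\,ds\ge-W(t)-\big(\delta(t)-\delta(0)\big).$$
For $\alpha=1$, the left side is at least $-H(z_0)$, so the same bound holds.

Finally, $H'(z)\mathcal D^\alpha z=g\mathcal N(\delta)\dot\delta+H'(z)F$. By (24), $|H'(z)F|\le\mu\dot\delta+\mu\Phi(|F|/\mu)$, and (9) follows. ∎

## Appendix B: Proof of Theorem 2

Write $Q=g\mathcal N+c$.

**Part 1: Sufficiency.** By (12), there is an $R>0$ such that $\bar Q(r)=\max_{[r,R]}Q$ satisfies $\int_0^R\bar Q<-V(0)$. Extend $\bar Q$ by constants outside $[0,R]$. It is continuous and nonincreasing, so $H(r)=-\int_0^r\bar Q$ is convex.

Note that $\delta\ge0$. If $\delta$ first reaches $R$ at time $t$, then (11) and (3) give
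$$V(t)\le V(0)+I^\alpha[\bar Q(\delta)\mathcal D^\alpha\delta](t)\le V(0)+\int_0^R\bar Q<0,$$
which is impossible. Thus $0\le\delta<R$, and $V\le V(0)+R\max_{[0,R]}|Q|$.

**Part 2: Reduction for necessity.** If $\mathcal N$ is bounded on one side, choose $g$ and $c$ so that $Q\ge0$. Then $V=0$ and $\delta=t$ satisfy (11).

Suppose instead that $\mathcal N$ is unbounded on both sides and that (12) fails. We can choose $g=\pm1$ and $c$ such that
$$\int_0^R\Big(\max_{[r,R]}Q-2\Big)dr\ge0\qquad\text{for all }R\ge0. \tag{25}$$
For a nondecreasing, locally Lipschitz $\delta$ with $\delta(0)=0$, define $V=I^\alpha[Q(\delta)\mathcal D^\alpha\delta]$. Then (11) holds provided that $V\ge0$. By Fubini's theorem,
$$V(t)=\int_0^t\dot\delta(r)A(r,t)\,dr,\qquad A(r,t)=\int_0^1Q\big(\delta(r+\vartheta(t-r))\big)\,\nu(d\vartheta),$$
where
$$\nu(d\vartheta)=\frac{\vartheta^{-\alpha}(1-\vartheta)^{\alpha-1}}{\Gamma(\alpha)\Gamma(1-\alpha)}\,d\vartheta$$
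is a probability measure. Put $M(r,t)=\max_{[\delta(r),\delta(t)]}Q$. By (25), it suffices to construct an unbounded $\delta$ such that
$$A(r,t)\ge M(r,t)-2\qquad\text{for all }r<t. \tag{26}$$

Choose $0=R_0<R_1<\cdots\to\infty$ with $Q(R_n)=\max_{[0,R_n]}Q$. Call $s\in[r,t]$ *bad* if $Q(\delta(s))<M(r,t)-1$. Since $\nu$ is absolutely continuous, there is an $\epsilon_n>0$ such that (26) holds whenever $\delta(t)\le R_n$ and the bad times occupy a fraction at most $2\epsilon_n$ of $[r,t]$.

**Part 3: Construction.** In stage $n\ge1$, the function $\delta$ first rests at $R_{n-1}$ and then climbs to $R_n$ according to
$$dt/d\delta=L_ne^{\kappa_nQ(\delta)}.$$
Choose $0<\eta<R_n-R_{n-1}$ so that $Q$ varies by at most $1/2$ on subintervals of $[R_{n-1},R_n]$ of length $\eta$. Then make the following choices in order.

- Take $\kappa_n>0$ with $R_ne^{-\kappa_n/2}/\eta\le\epsilon_n$.
- Take the rest to have length at least $1$, and at least $1/\epsilon_n$ times the duration of all earlier stages.
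- Take $L_n$ so large that climbing the first $\eta$ units lasts at least $1/\epsilon_n$ times the whole preceding time.

*Case 1: $r$ and $t$ lie in the $n$th climb.* If a bad time exists, then $[\delta(r),\delta(t)]$ is longer than $\eta$. It therefore contains an interval of length $\eta$ on which $Q\ge M(r,t)-1/2$. The bad fraction is at most $R_ne^{-\kappa_n/2}/\eta\le\epsilon_n$.

*Case 2: $t$ lies in the $n$th climb and $r$ precedes it.* Here $M(r,t)=\max_{[R_{n-1},\delta(t)]}Q$. By Case 1, the climb contributes at most $\epsilon_n$ to the bad fraction. If $M(r,t)\le Q(R_{n-1})+1$, the rest contains no bad times, and the earlier stages contribute at most $\epsilon_n$. Otherwise $\delta(t)>R_{n-1}+\eta$, and all times before the climb contribute at most $\epsilon_n$.

*Case 3: $t$ lies in the rest at $R_n$.* Here $M(r,t)=Q(R_n)$, as at the end of the preceding climb, and resting adds no bad times. The bad fraction remains at most $2\epsilon_n$. During the initial rest, (26) is trivial.

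Thus (26) holds in every case, while $\delta\to\infty$. ∎

## Appendix C: Proof of Proposition 1

Let $(\tilde y,\tilde\delta)$ be the solution with $a=0$ and $\tilde y(0)=1$. If it is unbounded, we are done. Otherwise it is global, $\tilde y>0$, $|\mathcal D^\alpha\tilde y|\le C\tilde y$, and $I^\beta\Phi(\tilde y)$ is bounded.

Put $m(t)=\exp(-\min_{n\ge0}|t-2^n|)$. Then
$$m\le1,\qquad\int_0^tm\le C\log(2+t),\qquad\int_{t/2}^tm\le C.$$
For $t\ge2$, split the integral defining $I^\beta m(t)$ at $t/2$ and $t-1$. Since $\beta<1$, these bounds show that $I^\beta m$ is bounded.

Let $v=e_\alpha*m$. Then $0\le v\le1$, $\mathcal D^\alpha v=m-v$, and $I^\beta v=e_\alpha*I^\beta m$ is bounded. Since $m(t-s)\ge e^{-s}m(t)$, there is a $c>0$ with $v(t)\ge c\,m(t)$ for $t\ge1$.

Now put $y=(\tilde y+v)/2>0$. The preceding bounds, and positivity of $\tilde y$ on $[0,1]$, give $|\mathcal D^\alpha y|\le Cy$. Also
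$$\Phi(y)\le\Phi(\tilde y)+\Phi(v)\le\Phi(\tilde y)+\Phi(1)v,$$
so $\delta=\delta(0)+I^\beta\Phi(y)$ is bounded. Hence
$$a=\mathcal D^\alpha y/y-\mathcal N(\delta)$$
is bounded and continuous. For this $a$, the pair $(y,\delta)$ is the solution with $y(0)=1/2$, and $y(2^n)\ge c/2$ for every $n$. ∎
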